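\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\HP}{\mathrm{HypPa}}
\newcommand{\eps}{\varepsilon}

\title{Learning Nonparametric Higher-Order Causal Structure\\ in Polynomial Time at Any Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directed acyclic hypergraphs were introduced into causal discovery in the hope that the order of the interactions, and not the number of parents, would decide how hard a structure is to learn. We prove a theorem to this effect. Suppose that each conditional log-density is, up to normalization, a sum of arbitrary Lipschitz functions of the child and at most $k$ of its parents. Variables may be discrete, continuous or mixed, and the graph may be complete. Suppose also that one scalar per hyperedge is randomly perturbed, by as little as an inverse polynomial, and that no variable is nearly determined by the others. Then the hyper Markov equivalence class can be recovered with polynomially many samples in polynomial time. We assume no faithfulness, no likelihood gap, and no bound on degrees or on the total weight at a node. The algorithm uses $O(d^{k+2})$ tests of conditional multi-independence on $d$ variables, where exponentially many tests of conditional independence would be needed. Each test may condition on almost all variables. We show by analytic continuation that moments of bounded degree nevertheless suffice to carry it out.
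\end{abstract}

\section{Introduction}

The cost of learning a causal graph is usually governed by its degree. Constraint-based methods \citep{sgs} need $\Omega(d\Delta2^{\Delta})$ conditional independence tests in the worst case on $d$ variables of in-degree $\Delta$ \citep{marvel}. The finer bounds of \citet{fzu} are exponential in the size of the largest undirected clique of the essential graph. Finite-sample guarantees for these methods also rely on strong faithfulness, which is restrictive \citep{uhler}. Functional assumptions can avoid both problems, but the usual ones are specific: additive noise \citep{cam,score}, or conditions on residual variances \citep{gao}.

A more flexible assumption is that each conditional distribution has only low-order interactions. It underlies sigmoid belief networks \citep{neal} and the log-linear networks of \citet{nwk}, and \citet{janzing} used a version of it to infer causal directions. Recent work treats generalized linear mechanisms. \citet{song} identify nonlinear ones by removing sinks, and \citet{deng} give finite-sample guarantees in terms of a likelihood gap between correct and incorrect orders. \citet{hcam} proposed a general framework, the directed acyclic hypergraph (HDAG), together with conditional multi-independence and hyper Markov equivalence. They argued that statistical difficulty should follow the interaction order. Their identifiability results concern the population limit, and their algorithm is a greedy heuristic.

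For undirected models the corresponding theorem is known: binary Markov random fields of bounded order and bounded $\ell_1$ width are learnable in polynomial time at any degree \citep{km}. This does not carry over to directed models. The normalizing constant of a mechanism couples all of its parents, so even an HDAG of order one has a log-density of unbounded order. Regressions that do not follow the causal order are therefore misspecified. An efficient algorithm has to detect this, although it sees only a few statistics of a very high-dimensional conditional distribution.

We show that it can, in the sense of smoothed analysis \citep{st,kst}. Our contributions are the following.
\begin{enumerate}
\item We recover the hyper Markov equivalence class of a perturbed HDAG of bounded order in polynomial time, for nonparametric mechanisms on discrete, continuous or mixed variables and for arbitrary degrees (Theorem~\ref{thm:main}). We know of no published guarantee of this kind.
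\item We show that polynomially many multi-independence queries determine the class (Theorem~\ref{thm:oracle}), and that each of them can be answered from moments of bounded degree (Theorem~\ref{thm:test}).
\item We show that our nondegeneracy condition covers fully connected networks whose total weight per node is of order $\sqrt d$, and that the theorem is false without it (Propositions~\ref{prop:dense} and~\ref{prop:need}).
\end{enumerate}

\section{Hypergraph Models}

\subsection{Directed Hypergraphs}

Let $V=\{1,\dots,d\}$ with $d\ge2$. We write $S+j$ and $S-j$ for adding and removing one element. Each variable takes values in a set $\mathcal X_j$, which is either $[-1,1]$ or a finite set of equally spaced points of $[-1,1]$ that includes $\pm1$. Densities are taken with respect to the uniform probability measures $\mu_j$ on these sets. All variables are observed. The next two definitions follow \citet{hcam}.

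\begin{definition}\emph{HDAG.}
An HDAG $\cH$ gives each $j$ a family $\HP(j)$ of subsets of $V-j$ that contains $\emptyset$ and is closed under taking subsets. The union of this family is $\Pa(j)$, and the parent relation must be acyclic. A pair $(S,j)$ with $S\in\HP(j)$ is a hyperedge with head $j$. The \emph{order} of $\cH$ is the largest such $|S|$. The \emph{model} $\cM(\cH)$ consists of the densities
\begin{equation}\label{eq:model}
\log p(x)=\sum_{j\in V}\Big(\sum_{S\in\HP(j)}\theta_{S,j}(x_j,x_S)-Z_j(x_{\Pa(j)})\Big),
\end{equation}
where the energies $\theta_{S,j}$ are continuous and $Z_j$ normalizes the $j$th conditional density.
\end{definition}

\begin{definition}\emph{Hyper Markov Equivalence.}
The \emph{body} of $\cH$ is $\{S+j:j\in V,\ S\in\HP(j)\}$. An \emph{unshielded multicollider} is a pair $(T,j)$ such that $\emptyset\ne T\subseteq\Pa(j)$ and $T$ is not in the body. Two HDAGs are \emph{equivalent} if they have the same body and the same unshielded multicolliders.
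\end{definition}

Throughout, $\cH$ has order at most $k$, where $k\ge1$ is fixed.

\subsection{Perturbation and Overlap}

\begin{definition}\emph{Perturbed Model.}
Let $L\ge1$ and $0<\sigma\le1$. An adversary chooses $\cH$ and functions $\bar\theta_{S,j}$ that are $L$-Lipschitz in each coordinate. Independent numbers $\xi_{S,j}\in[-1,1]$ are then drawn, each from a law with Lebesgue density at most $1/\sigma$. The \emph{$(L,\sigma)$-perturbed model} is the density $p_\xi$ given by \eqref{eq:model} with
\[
\theta_{S,j}=\bar\theta_{S,j}+\xi_{S,j}\,x_j\prod_{i\in S}x_i .
\]
\end{definition}

A bounded table on variables with $q$ values is $O(q)$-Lipschitz, so the discrete case is included.

\begin{definition}\emph{Overlap.}
For $W\subseteq V$, let $\kappa_W(x_{V\setminus W})$ be the least $\kappa$ such that $1/\kappa\le p(x_W\mid x_{V\setminus W})\le\kappa$ for all $x_W$. The density $p$ has \emph{$\lambda$-overlap} if $\E\,\kappa_W^{4k+16}\le\lambda$ whenever $|W|\le k+3$.
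\end{definition}

Overlap holds if changing one variable changes $\log p$ by at most a constant, as under an $\ell_1$ width bound. It is weaker than that, because it bounds only a moment.

\subsection{Multi-Independence Queries}

\begin{definition}\emph{Query.}
A query is a triple $(u,B,\cS)$, where $B\subseteq V-u$ and $\cS$ is a family of subsets of $B$ of size at most $k$ that contains $\emptyset$ and is closed under taking subsets. It asks whether the marginal density can be written as
\begin{equation}\label{eq:query}
\log p(x_u,x_B)=\psi(x_B)+\sum_{S\in\cS}\psi_S(x_u,x_S).
\end{equation}
The query is \emph{entailed} if this holds for every $p\in\cM(\cH)$.
\end{definition}

In the language of \citet{hcam}, \eqref{eq:query} says that $S+u$ is multi-independent given $B\setminus S$ for each minimal $S\notin\cS$. We will need to reject a query only when it fails for a local reason.

\begin{definition}\emph{Refutable Query.}
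Let $T\subseteq U\subseteq V$ with $2\le|T|\le k+2$. We call $T$ \emph{forced on $U$} if one of the following holds:
\begin{enumerate}
\item[(F1)] $T$ is in the body;
\item[(F2)] $T\subseteq\Pa(c)$ for some $c\in U$;
\item[(F3)] $T-j+a\subseteq\Pa(j)$ for some $j\in T$ and $a\notin U$;
\item[(F4)] for some $j\in T$ and $a\notin U$, both $T-j+a$ and $\{j,a\}$ are in the body and $T\not\subseteq\Pa(a)$.
\end{enumerate}
A query $(u,B,\cS)$ is \emph{refutable} if $S+u$ is forced on $B+u$ for some $S\subseteq B$ with $S\notin\cS$.
\end{definition}

\section{Structure Recovery}

\subsection{Recovery from Samples}

\begin{theorem}\label{thm:main}
For all $k,\lambda\ge1$ there are a constant $C=C(k,\lambda)$ and an algorithm with the following property. Given $L$, $\sigma$, $\delta\in(0,1)$ and independent samples from an $(L,\sigma)$-perturbed model on any HDAG $\cH$ of order at most $k$, the algorithm uses at most
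\[
\Big(\frac{dL}{\sigma\delta}\Big)^{C}
\]
samples and arithmetic operations. Except with probability $\delta$ over the perturbation, the samples and the algorithm's own randomness, it returns an HDAG equivalent to $\cH$ whenever $p_\xi$ has $\lambda$-overlap.
\end{theorem}

\begin{corollary}\label{cor:main}
An HDAG equivalent to $\cH$ has the same model as $\cH$. It also has the same parents and hyperparents at every variable with at least $k+2$ parents.
\end{corollary}

So the members of the class cannot be told apart by their models, and the class fixes the direct causes of every variable that has many of them. For a complete graph with mechanisms of order one, all $d!$ orderings are Markov equivalent, while the algorithm finds the true ordering up to its first three variables.

\begin{remark}
The exponent $C$ does not depend on degrees or alphabet sizes. It comes from a compactness argument, and we have no explicit value for it. The theorem is a statement about complexity, and we do not claim that the algorithm is practical.
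\end{remark}

\subsection{Queries and Tests}

Theorem~\ref{thm:main} combines a combinatorial result with a statistical one.

\begin{theorem}\label{thm:oracle}
The algorithm of Section~\ref{sec:alg} makes $O(d^{k+2})$ queries. There is a list of $O(d^{k+2})$ queries, depending only on $\cH$ and each either entailed or refutable, with the following property. If the entailed ones are accepted and the refutable ones are rejected, then the algorithm returns an HDAG that is equivalent to $\cH$ and has the same model.
\end{theorem}

\begin{remark}
Conditional independence queries cannot achieve this, even for binary variables and $k=1$. The argument is of the usual kind \citep{marvel,fzu}. With generic weights, a complete graph has no conditional independence. Deleting the edge between two consecutive vertices $i,j$ creates exactly one, namely that of $i$ and $j$ given their predecessors. Indeed, each other statement fails for some choice of one or two nonzero weights, and hence generically by analyticity. Every pair and conditioning set arises in this way, so a deterministic algorithm needs $\binom d2 2^{d-2}$ queries.
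\end{remark}

\begin{theorem}\label{thm:test}
For all $k,\lambda\ge1$ there is a constant $C$ such that the test of Section~\ref{sec:test} uses at most $(dL/\sigma\delta)^C$ samples and operations and behaves as follows on any query chosen independently of $\xi$.
\begin{enumerate}
\item[(a)] If the query is entailed, the test accepts with probability at least $1-\delta$.
\item[(b)] If it is refutable, the probability that $p_\xi$ has $\lambda$-overlap and the test accepts is at most $\delta$.
\end{enumerate}
\end{theorem}

Part (b) is the main difficulty. The test fits the model \eqref{eq:query} and checks moments of bounded degree. The violation may be polynomially small, and much larger interactions of high order can cancel it in all of these moments. We show that such cancellation is rare. If it were not, it would occur at many nearby points of a line in parameter space. The functions fitted at those points could then be extrapolated far along the line, to a model in which the forbidden interaction dominates everything else. The extrapolated function is a linear combination of the fitted ones, so it still lacks that interaction, which is a contradiction.

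\subsection{The Role of the Assumptions}

Some protection against exact cancellation is necessary. The binary density proportional to $\exp(x_1x_3+x_2x_3)$ arises from the chain $1\to3\to2$. It also arises, with every edge active, from the complete HDAG of order one with ordering $1,2,3$.

The next two results concern overlap. Both use binary networks of order one, in which $p(x_j\mid x_{\Pa(j)})\propto e^{x_jh_j}$ for an affine function $h_j$ of the parents. The perturbations are uniform on $[-d^{-2},d^{-2}]$.

\begin{proposition}\label{prop:dense}
Let $h_j=\sum_{i<j}A_{ji}x_i$ before perturbation, with independent weights $A_{ji}\sim\mathcal N(0,b^2/d)$. For all $b,\delta>0$ there is a $\lambda$, independent of $d$, such that the model has $\lambda$-overlap with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}\label{prop:need}
There is a $c>0$ such that, for infinitely many $d$, there are two perturbed networks with different skeletons and with $|h_j|\le31$ everywhere, on one of which any estimator of the skeleton from at most $\exp(d^{c})$ samples errs with probability at least $1/20$.
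\end{proposition}

Thus overlap cannot be replaced by a bound on the individual mechanisms. Appendix~\ref{app} contains the proofs.

\section{Algorithm}\label{sec:alg}

The algorithm removes one variable per round. As in \citet{marvel}, it decides whether a variable can be removed by looking inside its Markov blanket. Write $[B]$ for the family of subsets of $B$ of size at most $k$, and $[B]^{S}$ for those members of $[B]$ that do not contain $S$.

Start with $A=V$. In each round, run the three steps below for each $u\in A$ in order of index. The first $u$ that passes is given the hyperparents $\widehat\cS_u$ and is deleted from $A$. If none passes, the algorithm stops. A repeated query receives its earlier answer.

\subsection{Step 1: Candidate Sinks}
Ask $(u,A-u,[A-u])$. If this is rejected, $u$ fails.

\subsection{Step 2: Candidate Hyperparents}
For each nonempty $S\in[A-u]$, ask $(u,A-u,[A-u]^S)$. Let $\widehat\cS_u$ consist of $\emptyset$ and the sets $S$ whose query is rejected. Let $P$ be the union of $\widehat\cS_u$.

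\subsection{Step 3: Discarding False Sinks}
If $|P|\le1$, then $u$ passes. Otherwise $u$ passes if all of the following queries are rejected:
\begin{enumerate}
\item[(a)] $(b,\;P-b+u,\;[P-b+u]^{P-b})$ for each $b\in P$;
\item[(b)] if $|P|\le k+1$, also $(u,S,[S]^S)$ for each nonempty $S\subsetneq P$.
\end{enumerate}

\subsection{Answering a Query}\label{sec:test}

We turn the query $(u,B,\cS)$ into a classification problem, as in conditional noise-contrastive estimation \citep{cnce}. Given a sample $X$, draw a uniform sign $Y$, put $y_Y=X_u$, and draw $y_{-Y}$ from $\mu_u$. Let $z=X_B$ and $\omega=(y_+,y_-,z)$. The pair $(Y,\omega)$ has density $\frac12p(y_Y,z)$, so
\[
\Pr(Y\mid\omega)=\frac1{1+e^{-2Yg^*(\omega)}},\qquad g^*(\omega)=\tfrac12\log\frac{p(y_+,z)}{p(y_-,z)}.
\]

The test has a tolerance $\eps$ and a degree $K_1$, both fixed in Appendix~\ref{app:test}. Put $L'=2^{k+1}(L+1)d^{k+1}$. Divide $[-1,1]$ into bins of length at most $\eps^{13}/((k+2)d^kL')$. Let $\cG$ be the class of functions
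\[
g(\omega)=\sum_{S\in\cS}g_S(y_+,y_-,z_S),
\]
where $|g_S|\le L'$ and $g_S$ depends only on the bins of its arguments. A \emph{test function} is a function $\varphi$ with $|\varphi|\le1$ that depends only on the bins of $y_+$, $y_-$ and at most $K_1$ coordinates of $z$. With $\bar w=\min(e^{-Yg},1/\eps)$, define the \emph{imbalance}
\begin{equation}\label{eq:imb}
I_p(g)=\max\Big\{\E\,\bar w^2,\ \ \eps^{-1}\sup_\varphi\big|\E[Y\bar w\varphi]\big|\Big\}.
\end{equation}
The exponential weight is that of interaction screening \citep{vuffray}.

The test fits $\hat g\in\cG$ by logistic regression, estimates $I_p(\hat g)$ on fresh samples, and accepts if the estimate is at most $3$.

\section{Conclusion}

Under a small perturbation and an overlap condition, bounded interaction order is enough to make causal structure learning tractable, however dense the graph is and whatever the shapes of the mechanisms. Multi-independence is what makes this possible, since conditional independence alone requires exponentially many queries. It remains open whether the exponent can be made independent of $\lambda$, and whether a similar guarantee holds with latent variables.

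\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Forced Sets}

\begin{lemma}\label{lem:inv}
Equivalent HDAGs have the same forced sets, and hence the same refutable queries.
\end{lemma}

\begin{proof}
Condition (F1) depends only on the body, so assume that $T$ is not in the body. Then each statement $T\subseteq\Pa(c)$ holds in both HDAGs or in neither. Hence (F2) and (F4) transfer. Suppose (F3) holds. If $T-j+a$ is not in the body, it forms an unshielded multicollider with $j$, and (F3) transfers. If it is in the body, then (F4) holds, because $a$ is a parent of $j\in T$.
\end{proof}

Write $\Delta_TF=\sum_{x_T\in\{\pm1\}^T}F(x)\prod_{i\in T}x_i$. This contrast vanishes if $F$ omits a variable of $T$.

\begin{lemma}\label{lem:wit}
Let $T$ be forced on $U$. There are a set $W\supseteq T$ with $|W|\le k+3$ and polynomials
\[
h_j=\sum_{S\in\HP(j),\ S\subseteq W}v_{S,j}\prod_{i\in S}x_i\qquad(j\in W)
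\]
with the following properties. The $v_{S,j}$ are integers of absolute value at most $k+1$, and at most $k+3$ of them are nonzero. For $\beta\ge2$, the density
\[
p^\circ(x_W)=\prod_{j\in W}\frac{e^{\beta x_jh_j}}{\int e^{\beta yh_j}\,d\mu_j(y)}
\]
has a marginal on $U\cap W$ whose logarithm is $O(\beta)$-bounded and $O(\beta)$-Lipschitz and satisfies
\[
|\Delta_T\log p^\circ(x_{U\cap W})|\ge\beta-O(\log\beta)
\]
for all values of the coordinates outside $T$. The implied constants depend only on $k$.
\end{lemma}

\begin{proof}
The boundedness and Lipschitz claims hold for $\log p^\circ(x_W)$ and are preserved by marginalization. The $1/\beta$-neighborhood of any point of $\mathcal X_j$ has $\mu_j$-measure at least $1/(4\beta)$. So $\log\int e^{\beta F}d\mu_j=\beta\max_{\mathcal X_j}F+O(\log\beta)$ for every $O(1)$-Lipschitz $F$. It follows that
\[
\log p^\circ(x_{U\cap W})=\beta\,\Phi^*+O(\log\beta),\qquad\text{where}\quad\Phi^*=\max_{x_{W\setminus U}}\Phi,\quad\Phi=\sum_{j\in W}\big(x_jh_j-|h_j|\big).
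\]
It suffices to obtain $|\Delta_T\Phi^*|\ge1$. Below, $x_T\in\{\pm1\}^T$, and every $h_j$ not mentioned is zero.

(F1) Take $W=T$ and $h_j=\prod_{i\in T-j}x_i$, where $j$ is the head of $T$. Then $\Delta_T\Phi^*=2^{|T|}$.

(F2) Take $W=T+c$ and $h_c=\sum_{i\in T}x_i-|T|+1$. Then $\Phi^*=(x_c+1)h_c-2\cdot\mathbf 1\{x_T=(1,\dots,1)\}$. The first term is affine in $x_T$ and $|T|\ge2$, so $\Delta_T\Phi^*=-2$.

(F3) Take $W=T+a$ and $h_j=1+\sum_{i\in T-j}x_i+(|T|-1)x_a$. The maximum over $x_a$ is attained at $x_a=x_j$. It equals $-2$ when $x_j=-1$ and all other coordinates of $x_T$ are $1$, and it is $0$ otherwise. So $|\Delta_T\Phi^*|=2$.

(F4) Take $W=T+a$ and put coefficient $1$ on the two hyperedges with vertex sets $T-j+a$ and $\{j,a\}$. Their heads differ, since $T\not\subseteq\Pa(a)$. Let $\pi=\prod_{i\in T-j}x_i$ and $m=\min_{y\in\mathcal X_a}|y|$. If $a$ is one of the heads, then $\Phi=(\pi+x_j)x_a-|x_a|-1$. So $\Phi^*$ is $0$ when $\pi=x_j$ and $-1-m$ otherwise. If $a$ is not a head, also set $h_a=1$. Then $\Phi=(\pi+x_j+1)x_a-2|x_a|-1$. So $\Phi^*$ is $0$ when $\pi=x_j=1$ and $-1-m$ otherwise. In both cases $\Delta_T\Phi^*\ge1$.
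\end{proof}

Extended by independent uniform variables, $p^\circ$ belongs to $\cM(\cH)$. If $S\notin\cS$, then $\Delta_{S+u}$ annihilates the right side of \eqref{eq:query}. Taking $\beta$ large shows that \emph{no query is both entailed and refutable}.

\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $A$ be ancestral in $\cH$, that is, closed under taking parents, and let $u\in A$. Define $\cS_u$ as the family of sets $S\subseteq A-u$ such that, for some $j\in A$, the set $S+u$ is contained in $\Pa(j)$ or in the vertex set of a hyperedge with head $j$. The union $P$ of $\cS_u$ is the Markov blanket of $u$ in $A$. Put $\bar P=P+u$. Fix a topological order that lists $A$ first, and let $\bar P_{<w}$ be the set of elements of $\bar P$ that precede $w$. If $u$ has children in $A$, the last one, $c$, is also the last element of $\bar P$.

The next lemma plays the role of covered edge reversal \citep{chick}.

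\begin{lemma}\label{lem:rev}
Suppose that $u$ has children in $A$ and that
\begin{equation}\label{eq:cov}
P-c\in\HP(c),\qquad \bar P_{<w}\in\HP(w)\ \text{ for all } w\in\bar P \text{ with } u\le w<c .
\end{equation}
Then there is an equivalent HDAG $\cH'$, with the same model and the same hyperparents outside $A$, in which $A$ is ancestral, $u$ has no child in $A$, and the hyperparents of $u$ are $\cS_u$.
\end{lemma}

\begin{proof}
Let $D=\{w\in\bar P:w\ge u\}$. By \eqref{eq:cov}, $D-u$ is the set of children of $u$ in $A$, and $\Pa(w)=\bar P_{<w}$ for all $w\in D$. Let $\mathcal T=\{S+c:u\in S\in\HP(c)\}$. Then $\cS_u$ consists of the subsets of $P-c$ and the sets $T-u$ with $T\in\mathcal T$.

To form $\cH'$, give $u$ the hyperparents $\cS_u$, and give each $w\in D-u$ all subsets of $\bar P_{<w}-u$. Moving $u$ to the end of $A$ gives a topological order of $\cH'$.

In $\cH$, the product of the mechanisms of $D$ is a conditional density of $x_D$ given $x_{\bar P\setminus D}$ whose logarithm has the form
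\begin{equation}\label{eq:kernel}
\psi(x_{\bar P-c})+\psi'(x_{\bar P-u})+\sum_{T\in\mathcal T}\psi_T(x_T).
\end{equation}
Conversely, factor any conditional density of this form with $c$ last. The factor of $c$ respects $\HP(c)$, and the other mechanisms of $D$ are unrestricted. So \eqref{eq:kernel} describes exactly the possible products. The same argument, with $u$ and $c$ exchanged, applies to $\cH'$. Hence the models agree.

In both HDAGs, the members of the body with head in $D$ are the sets in $\mathcal T$ and the subsets of $\bar P$ that meet $D$ but do not contain both $u$ and $c$. So the bodies agree. In both, the parent set of each $w\in D$ contains $\bar P\setminus D$, lies in $\bar P$, and does not contain both $u$ and $c$. The unshielded multicolliders at $w$ therefore come exactly from the nonempty subsets of $\bar P\setminus D$ outside the body, and these agree too.
\end{proof}

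\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
There are $d$ rounds, with $O(d^k)$ queries per variable in each. We maintain an HDAG that is equivalent to $\cH$, has the same model, has $A$ ancestral, and agrees with the output outside $A$. It has order at most $k$ because it has the same body. By Lemma~\ref{lem:inv}, it has the same entailed and refutable queries as $\cH$. All notation below refers to this HDAG.

\emph{Steps 1 and 2.} The marginal on $A$ is given by the terms $j\in A$ of \eqref{eq:model}. So $(u,A-u,\cS)$ is entailed if $\cS\supseteq\cS_u$. Otherwise there is an $S\in\cS_u\setminus\cS$ with $1\le|S|\le k+1$. Then $S+u$ is forced on $A$ by (F1) or (F2), and the query is refutable. With correct answers, $u$ therefore survives Step~1 exactly when $\cS_u\subseteq[A-u]$, and in that case $\widehat\cS_u=\cS_u$.

\emph{Step 3 for a sink.} If $u$ has no child in $A$, then $\cS_u=\HP(u)$ and $P=\Pa(u)$. Query (a) for $b$ is refutable by (F2), with $c=u$ and any $T\subseteq P$ of size $\min(|P|,k+2)$ that contains $b$. Each query (b) is refutable by (F3), with $j=u$ and $a\in P\setminus S$. So $u$ passes.

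\emph{Step 3 for other variables.} Suppose $u$ survives Step~1 and has children in $A$. If some query of Step~3 is entailed, then $u$ fails. Suppose none is. We prove \eqref{eq:cov}.

The conditional density of $x_c$ given $x_{\bar P-c}$ is the mechanism of $c$. If $P-c\notin\HP(c)$, then $|P|\ge2$ and query (a) for $b=c$ is entailed. Hence $P-c\in\HP(c)$, and so $|P|\le k+1$.

Now let $w\in\bar P$ with $u\le w<c$, and put $S=(\bar P_{<w}+w)-u\subsetneq P$. If $S$ is empty there is nothing to prove. Otherwise, consider the ancestral set of all vertices up to $w$. The conditional density of $x_u$ given the rest of this set depends only on $x_S$, so it equals $p(x_u\mid x_S)$. Since query (b) for $S$ is not entailed, some term of \eqref{eq:model} with $j\le w$ involves every variable of $S+u$. That term involves $x_w$, so it is an energy with head $w$. Hence $\bar P_{<w}\in\HP(w)$.

By Lemma~\ref{lem:rev}, $u$ is now a sink of $A$ with hyperparents $\cS_u$ in an equivalent HDAG with the same model. By the previous case and Lemma~\ref{lem:inv}, all queries of Step~3 are refutable, and $u$ passes.

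Thus some variable passes, and removing any variable that passes preserves the invariant. In each case the decision about $u$ is fixed by correct answers to entailed and refutable queries. By induction, the successive sets $A$ and the queries made depend only on $\cH$. The entailed and refutable ones among these queries form the required list.
\end{proof}

\subsection{An Extrapolation Lemma}

For $M\ge1$, let $D_M=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<1/M\}$. Let $\cK_M$ be the set of holomorphic functions $\rho$ on $D_M$ that are real on the real axis and satisfy
\[
\rho(0)=1,\qquad\operatorname{Re}\rho\ge1/M,\qquad|\rho|\le M.
\]
This set is convex, and it is compact under locally uniform convergence by Montel's theorem.

\begin{lemma}\label{lem:ext}
For every $M\ge1$ there are positive integers $N$ and $K$ with the following property. Let $0<s\le1/K$, and let $0=t_0<\dots<t_N\le\sqrt s$ have gaps at least $s$. On a space with a measure $\nu$ of total mass at most $2$, consider measurable quantities
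\[
Y\in\{\pm1\},\qquad\rho\in\cK_M,\qquad f_+,f_-\in[-M,M],\qquad g_0=0,\qquad g_1,\dots,g_N\in[-1/s,1/s].
\]
Suppose that, for all $0\le i\le N$ and all monomials $\varphi$ of degree at most $K$ in $g_1,\dots,g_N,f_+,f_-$,
\begin{equation}\label{eq:mom}
\Big|\int Y\rho(t_i)\,e^{-Yg_i}\varphi\,d\nu\Big|\le s^K.
\end{equation}
Put $f=(f_+-f_-)/2$ and $\zeta=\rho(1)e^{-f_Y}$. Then some linear combination $g$ of $g_1,\dots,g_N$ with constant coefficients satisfies
\begin{equation}\label{eq:concl}
\int\min\big(e^{|g-f|},M\big)\,d\nu\le1+6\int(\zeta+\zeta^{-1})\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of $N$.} Let $\chi$ map the unit disc conformally onto $D_M$, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ has real coefficients. Let $h(t)=\sum h_nt^n$ be holomorphic on $D_M$ with $|h|\le\log M+2$. By Cauchy's estimates, the Taylor series of $h\circ\chi$ converges at $\chi^{-1}(1)$ uniformly over all such $h$. Its partial sums are linear in the $h_n$. So there are $N\ge1$ and real $c_0,\dots,c_N$, depending only on $M$, with
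\begin{equation}\label{eq:cont}
\Big|h(1)-\sum_{n\le N}c_nh_n\Big|\le1 .
\end{equation}

Suppose that, for this $N$, there is a counterexample for every $K$. We let $K\to\infty$ along these counterexamples, so that $s\to0$. Call a quantity \emph{negligible} if it is $O(s^a)$ for every fixed $a$.

\emph{Reduction to $|g_i|\le1$.} Put $\gamma_i=-Yg_i$ and fix an even $m$. Subtract \eqref{eq:mom} for the indices $i$ and $0$, both with $\varphi=g_i^{m-1}$. This shows that
\[
\int\big(\rho(t_i)e^{\gamma_i}-1\big)\gamma_i^{m-1}\,d\nu
\]
is negligible. By Cauchy's estimates, $|\log\rho(t_i)|\le\tau$ for a number $\tau=O(\sqrt s)$. The integrand is $O(\tau^m)$ where $|\gamma_i|\le\tau$, and it is nonnegative elsewhere. Where $|\gamma_i|>1$, it is at least a positive constant times $1+e^{\gamma_i}$. As $m$ is arbitrary, $\int_{|\gamma_i|>1}(1+e^{\gamma_i})\,d\nu$ is negligible. It follows that, for each $j$, the integral of $1+e^{\gamma_j}$ over $\{\max_i|\gamma_i|>1\}$ is negligible.

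We delete this set. A fixed monomial is bounded by a fixed power of $1/s$, so the integrals in \eqref{eq:mom} remain negligible for each fixed $\varphi$.

\emph{Divided differences.} For an upper triangular matrix $Q$, a function $F$ and $i<j$, we use the standard formula \citep[Chapter~4]{higham}
\begin{equation}\label{eq:tri}
F(Q)_{ij}=\sum_{i=i_0<\dots<i_l=j}F[Q_{i_0i_0},\dots,Q_{i_li_l}]\;Q_{i_0i_1}\cdots Q_{i_{l-1}i_l},
\end{equation}
where brackets denote divided differences. Let $J$ have diagonal $t_0,\dots,t_N$, ones directly above the diagonal, and zeros elsewhere. Then $F(J)_{ij}=F[t_i,\dots,t_j]$, which is Opitz's formula. Let $G=F(J)$ for the function $F(t_i)=g_i$, and put
\[
R=Y\rho(J)\,e^{-YG}.
\]
The entries of $G$ and $R$ are linear combinations of the $g_i$ and of the $Y\rho(t_i)e^{-Yg_i}$, respectively, with coefficients $O(s^{-N})$. Therefore
\begin{equation}\label{eq:lim}
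\int R\,\varphi(G,f_+,f_-)\,d\nu\to0\qquad\text{for each fixed polynomial }\varphi.
\end{equation}

\emph{Moment bounds.} We claim that $\limsup\|G_{ij}\|_{L^m(\nu)}$ is bounded by a constant independent of the even integer $m$. We use induction on $j-i$. The diagonal entries lie in $[-1,1]$. For $i<j$, let $\Gamma=1+\sum|G_{i'j'}|$, summed over $0\le j'-i'<j-i$. The entries of $\rho(J)$ are bounded by Cauchy's estimates. So \eqref{eq:tri}, applied to $e^{-YG}$, gives
\[
R_{ij}=-\alpha\,G_{ij}+O(\Gamma^N),\qquad\alpha=\rho(t_i)\exp[\gamma_i,\gamma_j]\ge\frac1{eM},
\]
with an implied constant that depends only on $M$. Take $\varphi=G_{ij}^{m-1}$ in \eqref{eq:lim} and apply H\"older's inequality:
\[
\frac1{eM}\|G_{ij}\|_m^m\le o(1)+O(1)\,\|\Gamma\|_{Nm}^N\,\|G_{ij}\|_m^{m-1}.
\]
The induction hypothesis bounds $\limsup\|\Gamma\|_{Nm}$ independently of $m$, and the claim follows.

\emph{The limit.} Pass to a subsequence along which the image of $\nu$ under $(Y,\rho,G,f_+,f_-)$ converges weakly. If the limit has mass zero, then \eqref{eq:concl} holds for large $K$, a contradiction. So assume its mass is positive. In the limit, $G$ is essentially bounded, by the moment bounds. The matrix $J$ becomes nilpotent, and the first row of $F(J)$ lists the Taylor coefficients of $F$ at $0$. Since $|R|=O((1+|G|)^N)$, the moment bounds also let us pass to the limit in \eqref{eq:lim}. Polynomials are dense among continuous functions on a compact set. Hence $\E[R\mid\cF]=0$, where $\cF=\sigma(G,f_+,f_-)$ and expectations refer to the normalized limit measure.

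Let $a_\pm(t)=\E[\mathbf 1\{Y=\pm1\}\rho(t)\mid\cF]$, defined through a regular conditional law. We have shown that
\[
a_+(J)e^{-G}=a_-(J)e^{G}.
\]
Since $G_{00}=0$, the top left entry gives $a_+(0)=a_-(0)=\frac12$. By convexity, $2a_\pm\in\cK_M$. So $h=\frac12(\log a_+-\log a_-)$ is holomorphic on $D_M$, with $|h|\le\log M+2$ and $e^{2G}=e^{2h(J)}$. The exponential is injective on real triangular matrices, so $G=h(J)$. By \eqref{eq:cont}, the function $g=\sum_nc_nG_{0n}$ satisfies $|g-h(1)|\le1$.

Finally, $h(1)-f=\frac12\log(b_+/b_-)$, where $b_\pm=\E[\mathbf 1\{Y=\pm1\}\zeta\mid\cF]$. Let $b=\E[\zeta+\zeta^{-1}\mid\cF]$. Then $b_\pm\le b$, and $b_\pm b\ge\frac14$ by the Cauchy--Schwarz inequality. Hence $e^{|g-f|}\le2eb\le6b$. So the limit satisfies \eqref{eq:concl} without the term $1$. Both integrands in \eqref{eq:concl} are bounded continuous functions of $(Y,\rho,G,f_+,f_-)$, and the deleted set has vanishing mass. Therefore \eqref{eq:concl} holds for large $K$ with $g=\sum_nc_nG_{0n}$, a contradiction.
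\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}

Choose $\beta$ large in terms of $k$ and $\lambda$, as required in the last step. Then choose $M\ge e^{\sqrt\beta}$ large in terms of $k$ and $\beta$, and take $N$ and $K$ from Lemma~\ref{lem:ext}. Set
\[
K_1=kK+k+3,\qquad s=(\sigma\delta/dL)^{C_1},\qquad\eps=s^{2K+1},
\]
where $C_1$ is large in terms of all preceding constants. In particular we require $s\le1/K$ and $2d^kL'\le1/s$. Note that $|\cS|\le d^k$.

\paragraph{Cost.}
Logistic regression over $\cG$ is a convex problem with polynomial dimension, diameter and Lipschitz constant. After $n$ steps, projected stochastic gradient descent has expected excess risk at most the product of the diameter and the Lipschitz constant divided by $\sqrt n$ \citep[Chapter~14]{ssbd}. By Markov's inequality, polynomially many steps bring it within $\eps^{13}$ of the optimal risk with probability $1-\delta/2$. The supremum in \eqref{eq:imb} is the largest $\ell_1$ norm of polynomially many signed tables of polynomial size. By Hoeffding's inequality, polynomially many samples estimate $I_p(\hat g)$ to within $1$ with probability $1-\delta/2$.

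\paragraph{Part (a).}
The function $\log p_\xi$ is $2^{-k}L'$-Lipschitz in each coordinate, and so is the logarithm of each marginal. By M\"obius inversion, $g^*=\sum_{S\subseteq B}g^*_S$, where
\[
g_S^*=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g^*(y_+,y_-,z_{S'},1_{B\setminus S'}).
\]
If the query is entailed, then $g_S^*=0$ for $S\notin\cS$. The remaining terms are $L'$-bounded and $L'$-Lipschitz in each coordinate. So $g^*$ is uniformly within $\eps^{13}$ of a member of $\cG$, and the risk of $\hat g$ exceeds that of $g^*$ by at most $3\eps^{13}$.

Let $\pi_g=1/(1+e^{-2Yg})$. Pinsker's inequality gives $\E|\pi_{\hat g}-\pi_{g^*}|\le\eps^6/4$. The quantity $\bar w^2=\min(1/\pi_g-1,\eps^{-2})$ is a $4\eps^{-4}$-Lipschitz function of $\pi_g$. Replacing $g^*$ by $\hat g$ therefore changes $\bar w^2$ by at most $\eps^2$ in mean, and $\bar w$ by at most $\eps$ in mean.

For $w=e^{-Yg^*}$ we have $\E w^2=1$ and $\E[Yw\mid\omega]=0$. Also $\E(w-\bar w)\le\eps\,\E w^2=\eps$. Thus $I_p(g^*)\le1$ and $I_p(\hat g)\le2$, and the test accepts.

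\paragraph{Part (b).}
Let $\cE$ be the closed set of $\xi$, with coordinates in $[-1,1]$, for which $p_\xi$ has $\lambda$-overlap and $I_{p_\xi}(g)\le4$ for some $g\in\cG$. It suffices to show that $\Pr(\cE)\le\delta/2$. Suppose not. Let $T=S+u$ be forced on $U=B+u$, with $S\notin\cS$. Take $W$, $v$, $h_j$ and $p^\circ$ from Lemma~\ref{lem:wit}.

\emph{Many points on a line.} For some value of the coordinates outside the support of $v$, the section of $\cE$ has Lebesgue measure at least $\delta\sigma^{k+3}/2$. By Fubini's theorem, there is a line $t\mapsto\xi+t\beta v$ that meets $\cE$ in a set of parameters $t$ of measure at least $c\,\delta\sigma^{k+3}$, where $c=c(k,\beta)>0$. This set lies in an interval of length $1$. So some interval of length $\sqrt s$ contains a part of it of measure at least $c\,\delta\sigma^{k+3}\sqrt s/2>2Ns$. There we can greedily choose $N+1$ points with gaps at least $s$. Shift the parameter so that they are $0=t_0<\dots<t_N\le\sqrt s$. Write $p_t=p_{\xi+t\beta v}$ and $p=p_0$, and choose $g^{(i)}\in\cG$ with $I_{p_{t_i}}(g^{(i)})\le4$. The density $p$ has $\lambda$-overlap.

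\emph{The hypotheses of Lemma~\ref{lem:ext}.} We have
\begin{equation}\label{eq:ratio}
\frac{p_t(x)}{p(x)}=\prod_{j\in W}\frac{e^{t\beta x_jh_j}}{\int p(y\mid x_{\Pa(j)})\,e^{t\beta yh_j}\,d\mu_j(y)} .
\end{equation}
For $t\in D_M$, each numerator and denominator has argument $O(\beta/M)$ and modulus $e^{O(\beta)}$. So for large $M$ the ratio belongs to $\cK_M$. By convexity, so does $\rho(t)=p_t(y_Y,z)/p(y_Y,z)$.

Let $\Pr_t$ and $\E_t$ refer to the law of $(Y,\omega)$ under $p_t$. Let $\bar w_i$ be the truncated weight of $g^{(i)}$, and let $\Omega$ be the event that $\bar w_i<1/\eps$ for all $i$. We have $\E_{t_i}\bar w_i^2\le4$, and the laws $\Pr_{t_i}$ have bounded density ratios. So the complement of $\Omega$ has probability $O(\eps^2)$ under each of them. Define
\[
d\nu=\bar w_0\mathbf 1_\Omega\,d{\textstyle\Pr_0},\qquad g_i=g^{(i)}-g^{(0)},\qquad f_\pm=\log p^\circ(y_\pm,z_{B\cap W}).
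\]
Then $\nu$ has mass at most $2$, $|g_i|\le1/s$ and $|f_\pm|\le M$. The integral in \eqref{eq:mom} equals $\E_{t_i}[Y\bar w_i\varphi\mathbf 1_\Omega]$. Dropping $\mathbf 1_\Omega$ and replacing $f_\pm$ by binned versions changes it by $O(\eps s^{-K})$. After this, $\varphi$ is a linear combination of test functions whose coefficients have absolute sum $O(s^{-K})$. So the integral is $O(\eps s^{-K})=O(s^{K+1})$, and \eqref{eq:mom} holds.

\emph{A bound on $\zeta$ independent of $\beta$.} Write $\kappa=\kappa_W$. For $A\subseteq V\setminus W$ put $\kappa^{(A)}=\E[\kappa\mid x_A]$, with expectation under $p$. By Jensen's inequality, $p(x_{W'}\mid x_A)$ is within a factor $\kappa^{(A)}$ of $1$ for every $W'\subseteq W$. The mechanism of $j\in W$ is a ratio of two such densities, with $A=\Pa(j)\setminus W$. By \eqref{eq:ratio}, $p_1(x)$ is therefore within a factor
\[
\Xi=\kappa\prod_{j\in W}\big(\kappa^{(\Pa(j)\setminus W)}\big)^2
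\]
of $p(x_{V\setminus W})\,p^\circ(x_W)$. The factor $\Xi$ does not depend on $x_W$. Integrating out the variables outside $U$ and using Jensen's inequality again, we find that
\[
\zeta=\frac{p_1(x_U)}{p(x_U)\,p^\circ(x_{U\cap W})}\qquad\text{satisfies}\qquad\max(\zeta,\zeta^{-1})\le\kappa^{(B\setminus W)}\,\E[\Xi\mid x_{B\setminus W}].
\]
The right side involves at most $2k+8$ factors, each equal to $\kappa$ or to a conditional expectation of it. By H\"older's inequality and overlap, its $L^2(p)$ norm is at most $\sqrt\lambda$. The Cauchy--Schwarz inequality then gives $\int(\zeta+\zeta^{-1})\,d\nu\le4\sqrt\lambda$.

\emph{The contradiction.} Take $g$ from Lemma~\ref{lem:ext}, and let $\mathcal D=\{\omega:|g-f|>\sqrt\beta\}$. By \eqref{eq:concl}, $\nu(\mathcal D)\le25\lambda e^{-\sqrt\beta}$. If both $(1,\omega)$ and $(-1,\omega)$ lie in $\Omega$, the $\nu$-density of $\omega$ is
\[
\tfrac12\big(p(y_+,z)e^{-g^{(0)}}+p(y_-,z)e^{g^{(0)}}\big)\ \ge\ \min_\pm p(y_\pm,z)\ \ge\ \frac{p(z_{B\setminus W})}{\kappa^{(B\setminus W)}} .
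\]
The integral of $\min_\pm p(y_\pm,z)$ over all other $\omega$ is at most $2\Pr_0(\Omega^c)=O(\eps^2)$. So the last expression integrates to at most $26\lambda e^{-\sqrt\beta}$ over $\mathcal D$. Its total integral is at least $1/\E\kappa\ge1/\lambda$. Hence we can fix $z_{B\setminus W}$ so that the section of $\mathcal D$ has uniform measure at most $26\lambda^2e^{-\sqrt\beta}$.

For each $i\in T$, draw $x_i^+$ and $x_i^-$ from $\mu_i$ conditioned to lie within $1/\beta$ of $+1$ and of $-1$, respectively. Draw any remaining coordinate of $B\cap W$ uniformly, with all draws independent. Consider the $2^{|S|}$ points $\omega$ with $y_\pm=x_u^\pm$ and $z_i\in\{x_i^+,x_i^-\}$ for $i\in S$. Each has density at most $(4\beta)^{k+3}$. For large $\beta$ we have
\[
2^{k+1}(4\beta)^{k+3}\cdot26\lambda^2e^{-\sqrt\beta}<1,
\]
so for some draw none of these points lies in $\mathcal D$.

Take the alternating sum over these points. For $g$ it is zero, because each term of each $g^{(i)}$ omits a coordinate of $S$. For $f$ it has absolute value at least $\beta/2-O(\log\beta)$ by Lemma~\ref{lem:wit}, with an implied constant that depends only on $k$. Since $|g-f|\le\sqrt\beta$ at each point, we obtain
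\[
\beta/2-O(\log\beta)\le2^{k+1}\sqrt\beta,
\]
which is false for large $\beta$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

The list in Theorem~\ref{thm:oracle} depends only on $\cH$, and so it is independent of $\xi$. Answer each query by Theorem~\ref{thm:test}, with $\delta$ divided by the $O(d^{k+2})$ bound on the length of the list. A union bound proves Theorem~\ref{thm:main}.

For the corollary, consider the oracle that rejects exactly the refutable queries. It accepts every entailed query, and by Lemma~\ref{lem:inv} it is the same oracle for equivalent HDAGs. The algorithm therefore returns the same HDAG for both, and by Theorem~\ref{thm:oracle} their models are equal.

If $|\Pa(j)|\ge k+2$, then $\Pa(j)$ is too large to be in the body. So $(\Pa(j),j)$ is an unshielded multicollider, and $\Pa(j)$ is contained in the parent set of $j$ in any equivalent HDAG. By symmetry the two parent sets are equal. The hyperparents of $j$ are then the sets $S\subseteq\Pa(j)$ with $S+j$ in the body. \qed

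\subsection{Proof of Proposition~\ref{prop:dense}}

The perturbation changes $\log p$ by at most $2$, so we may ignore it. Here $k=1$, and we must bound $\E\kappa_W^{20}$ for $|W|\le4$. For $F\subseteq W$, let $X^F$ be $X$ with the signs in $F$ flipped, and let $\ell_F=\log p(X^F)-\log p(X)$. Then $\kappa_W\le\exp(2\max_F|\ell_F|)$.

The difference $\eta_j=h_j(X^F)-h_j(X)$ depends only on $X_1,\dots,X_{j-1}$, and $|\eta_j|\le2\sum_{i\in W}|A_{ji}|$. Taylor's theorem for $\log\cosh$ gives
\[
|\ell_F|\le\Big|\sum_j(X_j-\tanh h_j)\eta_j\Big|+\tfrac12\sum_j\eta_j^2+2\sum_{j\in W}(|h_j|+|\eta_j|).
\]
The first sum is a martingale. By the inequalities of Azuma and H\"older, it suffices to bound the $2d$ quantities $\sum_jA_{ji}^2$ and $\Lambda_j=\E_X\cosh(400h_j)$. We show that, over the weights, each has mean $O(1)$ and variance $O(1/d)$. Chebyshev's inequality and a union bound then finish the proof.

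This is clear for the sums of squares. Let $X,X'$ be independent given the weights, and put $Q_j=d^{-1}\sum_{i<j}X_iX'_i$. Given the earlier rows and coordinates, $h_j(X)$ and $h_j(X')$ are centered Gaussians with variance $r_j=b^2(j-1)/d$ and covariance $b^2Q_j$. With $a=400^2$, this gives
\[
\E\Lambda_j=e^{ar_j/2},\qquad\operatorname{Var}\Lambda_j=e^{ar_j}\,\E\big[\cosh(ab^2Q_j)-1\big]=O(\E Q_j^2).
\]
Since $\tanh$ is odd and $1$-Lipschitz, the conditional mean of $X_jX_j'$ has absolute value at most $b^2|Q_j|$. Hence $\E Q_{j+1}^2\le(1+2b^2/d)\,\E Q_j^2+d^{-2}$, and so $\E Q_j^2\le e^{2b^2}/d$. \qed

\subsection{Proof of Proposition~\ref{prop:need}}

We use the multiplexing idea of \citet{vn}. A \emph{bundle} is a set of $m$ variables. It \emph{represents} a sign if its average is within $0.01$ of that sign. A new bundle whose variables have $h=10x_i$ represents $x_i$. Suppose two bundles represent signs and have averages $\alpha$ and $\alpha'$. Then a new bundle whose variables have $h=10(1-\alpha-\alpha')$ represents their NAND, with $+1$ read as true. The perturbation changes each $h$ by at most $1/d$. So by Hoeffding's inequality each of these statements fails with probability $e^{-\Omega(m)}$. In this way any Boolean circuit of polynomial size can be evaluated on earlier variables.

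Start with a source $x_0$ and put $r_0=x_0$. For $l=0,\dots,m-1$, use a circuit to create a bundle that represents the sign of $r_l$. With $\alpha_l$ its average, put $r_{l+1}=r_l-\frac12(\frac23)^l\alpha_l$. If no bundle fails, then $|r_l|\le(\frac23)^l$ by induction. Let $B$ be the union of these $m$ bundles. The network has polynomially many variables in $m$, and with probability $1-e^{-\Omega(m)}$,
\[
\Big|x_0-\sum_{i\in B}c_ix_i\Big|\le(\tfrac23)^m,
\]
where the $c_i\ge0$ are constants with $\sum_ic_i\le\frac32$.

Add a sink $u$ whose unperturbed energies are zero. Its parents are $B$ in the first network and $B+0$ in the second. Let $\xi_i$ be the perturbation on the edge $i\to u$. In the second network, $|\xi_0|\le d^{-2}/10$ with probability $1/10$. On that event, replace the term $\xi_0x_0$ of $h_u$ by $\xi_0\sum_ic_ix_i$. This changes the law of one sample by $e^{-\Omega(m)}$ in total variation. The result is the first network with the vector $(\xi_i)_{i\in B}$ shifted by at most $0.15\,d^{-2}$ in $\ell_1$, which changes the law of that vector by at most $0.075$.

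Choose $c$ so that $d^c=o(m)$. An estimator that errs with probability less than $1/20$ on the first network then errs on the second with probability at least $\frac1{10}(1-0.05-0.075-o(1))>\frac1{20}$. \qed

\end{document}
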